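\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\mathrm{d}}

\title{A division-free proof of the a posteriori error bound for Dirac--Frenkel dynamics with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raviola and Peherstorfer bound the error of Dirac--Frenkel dynamics with inertia in terms of a projection defect and a relaxation defect. The usual proof of such a bound divides an energy inequality by the norm of the error, treats separately the times at which this norm vanishes, and applies Gronwall's lemma. We give a proof without these three steps. We shift the claimed bound until it touches the error from above and observe that contact must already occur at the initial time. The theorem follows under the same hypotheses and with the same constants, including the unregularized case. We also give a short derivation of the error bound for the Euler-discretized scheme.
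\end{abstract}

\section{Introduction}
Consider, in a real Hilbert space $H$, the evolution equation
\begin{equation}\label{eq:ode}
  \dot u(t)=F(u(t)),\qquad 0\le t\le T,
\end{equation}
and an approximation of the form
\begin{equation}\label{eq:param}
  \hat u(t)=\Phi(\theta(t)),
\end{equation}
whose parameter $\theta(t)$ moves in a finite-dimensional real Hilbert space $\Theta$. Under the Dirac--Frenkel principle, $\dot\theta(t)$ solves a linear least-squares problem at each time \cite{Lubich2008}. In the Dirac--Frenkel dynamics with inertia (DFI) of Raviola and Peherstorfer \cite{RP26}, the velocity instead relaxes toward a solution of that problem. Their main theorem \cite[Theorem~3.1]{RP26} bounds $\norm{\hat u-u}_H$, for one-sided Lipschitz $F$, by an integral of two defects that are computable along the trajectory.

The one delicate point in such an estimate is that the equation controls the derivative of the \emph{squared} error norm, whereas the claim concerns the norm itself. Passing from one to the other means dividing by $\norm{\hat u-u}_H$. This quantity vanishes at $t=0$ for exact initial data. It may vanish again later, and it need not be differentiable there.

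Defect-based bounds of this kind go back to Dahlquist \cite{Dahlquist1959}, and the underlying scalar inequality to Ou-Iang \cite{OuIang1957}. Several rigorous treatments are known. One can use Dini derivatives and a comparison theorem \cite[Section~I.10]{HNW1993}, or perturb the quantity under the square root and pass to a limit \cite[Lemme~A.5]{Brezis1973}. Another option is to differentiate the norm almost everywhere and examine its zero set \cite[Lemma~8]{BER2017}. There are also inductive proofs of more general inequalities \cite{Webb2003}. The earlier work nearest to this note is \cite[Proposition~3.1]{FLLN2024}, on Tikhonov-regularized Dirac--Frenkel dynamics. Its brief proof divides by the norm without discussing the zeros and then applies Gronwall's lemma. The proof in \cite{RP26} follows that route and restarts the argument after zeros of the error.

This note removes the division, so that nothing has to be repaired. After exponential rescaling, we shift the claimed bound vertically to the lowest position at which it still dominates the error norm. The energy inequality then says that the difference of their squares is nondecreasing. This difference is nonnegative and has a zero, so it vanishes at $t=0$, which is the theorem.

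The energy inequality is standard, and the projection viewpoint that we use for the defects is taken from \cite[Remark~2.1]{FLLN2024}. Moving a barrier until it touches is a familiar device for maximum principles; see, e.g., \cite{BN1991}. The contribution here is its use in place of the division and Gronwall steps. We are not aware of an earlier proof of this form, although so elementary an argument may have been noticed before. No result from the cited works is used in the proofs below.

\section{Preliminaries and problem formulation}
We recall the dynamics and the defects from \cite{RP26}.

\subsection{Dirac--Frenkel dynamics with inertia}
For $\Phi\in C^2(\Theta;H)$ and $F:H\to H$, write $J(\theta):=D\Phi(\theta)$ and $f(\theta):=F(\Phi(\theta))$. Given $\tau>0$ and $\varepsilon\ge0$, the DFI system reads
\begin{equation}\label{eq:dfi}
  \dot\theta=v,\qquad
  \tau^2\dot v+\bigl(J(\theta)^*J(\theta)+\varepsilon^2I\bigr)v=J(\theta)^*f(\theta).
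\end{equation}
We fix continuously differentiable solutions $u$ of \eqref{eq:ode} and $(\theta,v)$ of \eqref{eq:dfi} on $[0,T]$. As in \cite[Theorem~3.1]{RP26}, these solutions are given, so their existence plays no role. We abbreviate $J=J(\theta(t))$ and $f=f(\theta(t))$, so that $\dot{\hat u}=Jv$ and $F(\hat u)=f$.

\subsection{Projection and relaxation defects}
At each time, choose any
\begin{equation}\label{eq:ls}
  \bar v_\varepsilon\in\arg\min_{z\in\Theta}\;\norm{Jz-f}_H^2+\varepsilon^2\norm{z}_\Theta^2 .
\end{equation}
A minimizer exists also for $\varepsilon=0$, because $\Theta$ has finite dimension. The projection defect $\delta_\varepsilon$ and the relaxation defect $\rho_\varepsilon$ are given by
\begin{equation}\label{eq:defects}
  \delta_\varepsilon^2:=\norm{J\bar v_\varepsilon-f}_H^2+\varepsilon^2\norm{\bar v_\varepsilon}_\Theta^2,
  \qquad
  \rho_\varepsilon^2:=\norm{J(v-\bar v_\varepsilon)}_H^2+\varepsilon^2\norm{v-\bar v_\varepsilon}_\Theta^2 .
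\end{equation}
We call $d_\varepsilon:=(\delta_\varepsilon^2+\rho_\varepsilon^2)^{1/2}$ the total defect.

If $F$ is continuous, then so is $d_\varepsilon$, by \eqref{eq:pyth} below, and every derivative in Section~\ref{sec:cont} is a classical one. Continuity of $F$ is not required, however. It suffices that $d_\varepsilon$ be integrable, in which case its primitives are absolutely continuous and their derivatives are understood almost everywhere.\footnote{Integrability is no restriction. If the integral in \eqref{eq:bound} is infinite for some $t$, the bound at that time is trivial. If it is finite, take $T=t$.}

\section{A posteriori error analysis in continuous time}\label{sec:cont}
We first relate the defects to the residual and then prove the bound.

\subsection{Defect decomposition and error bound}

\begin{proposition}[Defect decomposition]\label{prop:pyth}
At every time,
\begin{equation}\label{eq:pyth}
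  \norm{\dot{\hat u}-F(\hat u)}_H^2+\varepsilon^2\norm{v}_\Theta^2=d_\varepsilon^2 .
\end{equation}
\end{proposition}

\begin{proof}
Define $Az:=(Jz,\varepsilon z)\in H\times\Theta$. By \eqref{eq:ls}, $A\bar v_\varepsilon$ is the orthogonal projection of $(f,0)$ onto the range of $A$. Hence $A\bar v_\varepsilon-(f,0)$ and $A(v-\bar v_\varepsilon)$ are orthogonal. Their norms are $\delta_\varepsilon$ and $\rho_\varepsilon$, and their sum is $(\dot{\hat u}-F(\hat u),\varepsilon v)$.
\end{proof}

\begin{theorem}[Continuous error bound, {\cite[Theorem~3.1]{RP26}}]\label{thm:main}
Suppose that, for some $\ell\in\R$,
\begin{equation}\label{eq:osl}
  \ip{x-y}{F(x)-F(y)}_H\le\ell\norm{x-y}_H^2,\qquad x,y\in H.
\end{equation}
Then, for all $t\in[0,T]$,
\begin{equation}\label{eq:bound}
  \norm{\hat u(t)-u(t)}_H\le e^{\ell t}\norm{\hat u(0)-u(0)}_H
  +\int_0^te^{\ell(t-s)}\bigl(\delta_\varepsilon(s)^2+\rho_\varepsilon(s)^2\bigr)^{1/2}\,\dd s .
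\end{equation}
For exact initial data $\hat u(0)=u(0)$, only the integral remains.
\end{theorem}

\begin{proof}
Set
\[
  w(t):=e^{-\ell t}\bigl(\hat u(t)-u(t)\bigr),\qquad
  b(t):=c+\int_0^te^{-\ell s}d_\varepsilon(s)\,\dd s,
\]
where $c$ is the smallest constant such that $\norm{w}_H\le b$ on $[0,T]$. Since a continuous function on $[0,T]$ attains its maximum, $c$ exists and $\norm{w(t_*)}_H=b(t_*)$ for some $t_*$. Using first \eqref{eq:osl}, then Cauchy--Schwarz with \eqref{eq:pyth}, and finally $\dot b\ge0$, we get
\begin{equation}\label{eq:energy}
\begin{aligned}
  \ip{w}{\dot w}_H
  &=e^{-\ell t}\ip{w}{\dot{\hat u}-F(u)-\ell(\hat u-u)}_H\\
  &\le e^{-\ell t}\ip{w}{\dot{\hat u}-F(\hat u)}_H
  \;\le\;\norm{w}_H\,\dot b\;\le\; b\,\dot b .
\end{aligned}
\end{equation}
Thus $b^2-\norm{w}_H^2$ is nondecreasing. It is nonnegative and vanishes at $t_*$, so it vanishes at $0$. Therefore $c=\norm{w(0)}_H$, and $\norm{w}_H\le b$ is \eqref{eq:bound}.
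\end{proof}

\subsection{Interpretation and comparison with earlier proofs}
The proofs in \cite{FLLN2024,RP26} also reach the inequality $\ip{w}{\dot w}_H\le\norm{w}_H\dot b$, up to the exponential rescaling. From there, a complete proof along their lines must divide by $\norm{w}_H$, account for its zeros, and integrate the resulting differential inequality. Above, the last inequality in \eqref{eq:energy} holds by the choice of $c$ and already has an exact derivative on each side. Only the squared norm is differentiated, and there is no auxiliary limit, case distinction, or comparison lemma. The classical proofs are not long either, so the gain lies mainly in the steps and tools that are no longer needed.

It matters that the barrier $b$ has the shape of the claimed bound. A common shortcut also avoids the zeros by estimating $\norm{w}_H$ by its maximum $m$, that is, by a constant barrier. For $w(0)=0$ this gives $m^2\le2m\int_0^Te^{-\ell s}d_\varepsilon(s)\,\dd s$, which loses a factor of two.

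A scalar example shows that the constants in \eqref{eq:bound} are sharp and that the difficulty at zeros does occur for DFI. Take $H=\Theta=\R$, $\Phi(\theta)=\theta$, $F=0$, $u=0$, $\ell=\varepsilon=0$, and $\tau=v(0)=1$. Then
\[
  \hat u(t)=\theta(0)+1-e^{-t},\qquad \delta_0(t)=0,\qquad\rho_0(t)=e^{-t}.
\]
For $\theta(0)\ge0$, equality holds in \eqref{eq:bound} at all times. For $\theta(0)=-1/2$, the error norm has a corner at $t=\log2$. A differential inequality for the norm has no classical meaning there, whereas \eqref{eq:energy} holds as written.

\section{A posteriori error analysis in discrete time}
The other error estimate of \cite{RP26}, their Proposition~6, concerns the Euler scheme and has different hypotheses. For completeness we prove it too, with the same constants. The argument is the classical combination of consistency and stability, and the velocity is estimated as in \cite[Lemma~4.1]{FLLN2024} and \cite[Lemma~1]{RP26}. We claim no new idea here. The proof is shorter than that of \cite{RP26} because it expands the local error as a single curve and propagates it by a one-step recursion.

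\subsection{Euler scheme and assumptions}
Let $\varepsilon>0$, $t_0=0$, and $t_{k+1}=t_k+h_k$ with $h_k>0$. With $\hat u_k:=\Phi(\theta_k)$, $J_k:=J(\theta_k)$, and $f_k:=f(\theta_k)$, the scheme is
\[
  \theta_{k+1}=\theta_k+h_kv_{k+1},\qquad
  \tau^2\frac{v_{k+1}-v_k}{h_k}=-J_k^*(J_kv_{k+1}-f_k)-\varepsilon^2v_{k+1},
\]
and its defect $\Delta_k\ge0$ is given by
\begin{equation}\label{eq:Delta}
  \Delta_k^2:=\norm{J_kv_{k+1}-f_k}_H^2+\varepsilon^2\norm{v_{k+1}}_\Theta^2
  +\frac{\tau^2}{h_k}\norm{v_{k+1}-v_k}_\Theta^2 .
\end{equation}
Let $\varphi_t$ be the flow of \eqref{eq:ode}. The hypotheses below are \cite[Assumption~5.1]{RP26} together with the defect-control condition imposed there.

\begin{assumption}[Stability, regularity, and defect control]\label{ass}
There are constants $\ell\in\R$ and $C_\Phi,c_\Phi,C_a,c_\Delta\ge0$ such that, for the exact and computed states and the steps taken up to time $T$,
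\begin{enumerate}[label=(\roman*)]
\item $\norm{\varphi_t(x)-\varphi_t(y)}_H\le e^{\ell t}\norm{x-y}_H$ for $0\le t\le T$;
\item $\norm{D^2\Phi(\theta+s\zeta)[\xi,\xi]}_H\le C_\Phi\norm{J(\theta)\xi}_H^2+c_\Phi\norm{\xi}_\Theta^2$ for $0\le s\le1$;
\item $\norm{\partial_s^2\varphi_s(x)}_H\le C_a$;
\item $h_k\Delta_k\le c_\Delta\varepsilon^2$.
\end{enumerate}
\end{assumption}

\subsection{Global error}

\begin{proposition}[Discrete error bound, {\cite[Proposition~6]{RP26}}]
Let Assumption~\ref{ass} hold, let $u(t)=\varphi_t(\hat u_0)$, and set
\[
  K:=c_\Delta\Bigl(C_\Phi\varepsilon^2+\frac{c_\Phi}{2}\Bigr),\qquad
  \lambda_j:=(1+K)\Delta_j+h_j\Bigl(C_\Phi\norm{f_j}_H^2+\frac{C_a}{2}\Bigr).
\]
Then, for $k\ge1$ with $t_k\le T$,
\begin{equation}\label{eq:discrete}
\begin{aligned}
  \norm{\hat u_k-u(t_k)}_H
  &\le\sum_{j=0}^{k-1}e^{\ell(t_k-t_{j+1})}h_j\lambda_j\\
  &\le Te^{\max\{\ell,0\}T}\Bigl[(1+K)\bar\Delta+\bar h\Bigl(C_\Phi\bar F^2+\frac{C_a}{2}\Bigr)\Bigr],
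\end{aligned}
\end{equation}
where $\bar\Delta$, $\bar h$, and $\bar F$ are the maxima of $\Delta_j$, $h_j$, and $\norm{f_j}_H$ over $0\le j<k$.
\end{proposition}

\begin{proof}
For $0\le s\le h_j$, let $\psi(s):=\Phi(\theta_j+sv_{j+1})-\varphi_s(\hat u_j)$. Then $\psi(0)=0$ and $\psi'(0)=J_jv_{j+1}-f_j$. By \eqref{eq:Delta}, both $\norm{\psi'(0)}_H$ and $\varepsilon\norm{v_{j+1}}_\Theta$ are at most $\Delta_j$. Hence (ii) with $(\theta,\zeta,\xi)=(\theta_j,h_jv_{j+1},v_{j+1})$ and (iii), followed by (iv), give
\[
  \norm{\psi''(s)}_H
  \le 2C_\Phi\bigl(\norm{f_j}_H^2+\Delta_j^2\bigr)+c_\Phi\frac{\Delta_j^2}{\varepsilon^2}+C_a
  \le 2C_\Phi\norm{f_j}_H^2+\frac{2K\Delta_j}{h_j}+C_a .
\]
Taylor's formula yields $\norm{\psi(h_j)}_H\le h_j\Delta_j+\frac12h_j^2\sup_s\norm{\psi''(s)}_H\le h_j\lambda_j$. Since $\hat u_{j+1}=\varphi_{h_j}(\hat u_j)+\psi(h_j)$, it follows from (i) that
\[
  \norm{\hat u_{j+1}-u(t_{j+1})}_H\le e^{\ell h_j}\norm{\hat u_j-u(t_j)}_H+h_j\lambda_j .
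\]
Induction from $\hat u_0=u(0)$ proves the first inequality in \eqref{eq:discrete}. For the second, bound each exponential by $e^{\max\{\ell,0\}T}$ and each $\lambda_j$ by the bracket, and use $\sum_{j<k}h_j\le T$.
\end{proof}

\section{Conclusions}
The continuous error bound for DFI rests on two observations. The projection and relaxation defects are the lengths of orthogonal vectors in $H\times\Theta$, and the lowest vertical shift of the rescaled bound that dominates the rescaled error touches it at the initial time. The second observation replaces the division by the error norm, the treatment of its zeros, and Gronwall's lemma, with no loss in the constants. The only part of \eqref{eq:dfi} that enters is $\dot\theta=v$, so the proof applies to any continuously differentiable parameter trajectory. In particular, the choice $v=\bar v_\varepsilon$ recovers the bound of \cite[Proposition~3.1]{FLLN2024} for Tikhonov-regularized Dirac--Frenkel dynamics.

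\end{document}
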